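# When Muon Avoids Sharp Directions: A Kronecker-Rank Threshold for Quadratic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) attribute Muon's efficiency to the low Normalized Directional Sharpness (NDS) of its updates. They prove an advantage over gradient descent (GD) on quadratics whose Hessian has simultaneously diagonalizable Kronecker factors. We determine, up to one Kronecker term, when Muon must avoid sharp directions without that assumption. Consider a convex quadratic whose Hessian is a multiple of the identity plus $r$ arbitrary Kronecker products. Suppose that $m$ eigenvalues equal $\rho w_{\rm L}>w_{\rm L}$ and the others are at most $w_{\rm L}$, and put $r_\star(\rho)=(\sqrt\rho+\sqrt{\rho-1})^4$.

First, if $r<r_\star(\rho)$, every Muon update of rank $q$ places a fraction $O_{r,\rho}(\sqrt m/q)$ of its energy in the sharp eigenspace, for any gradient, momentum and step size. This order is optimal. Second, if $r>r_\star(\rho)+1$, there are arbitrarily large $d\times d$ problems with $m=1$ on which the fraction is $1-O(1/d)$ at every step. These examples use a chosen gradient, exact line search and no momentum. On them, Muon has larger average NDS and larger loss than GD at every horizon, and converges more slowly by a factor of order $d$. Third, the same threshold governs coupled layers when $r$ counts Kronecker terms per layer, and cross-layer curvature alone can cause the reversal.

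## 1 Introduction

Muon updates each weight matrix along the polar factor of its momentum (Jordan et al., 2024). Wang et al. (2026) observe that, in language-model training, this direction meets less curvature per unit of squared norm than Adam's. They explain the observation with a quadratic model that has two curvature levels and an aligned gradient. Under exact line search, Muon then has smaller average NDS than GD at every horizon. Under a further heterogeneity condition, it also has smaller loss.

Their model writes the Hessian as a short sum of Kronecker products whose factors share eigenbases. Sharing eigenbases gives the Hessian an eigenbasis of rank-one matrices, and a Muon update of rank $q$ can place at most $1/q$ of its energy on any one of them. A sharp eigenvector that is proportional to an orthogonal matrix could instead absorb the whole update. The model also treats a single layer, although cross-layer terms account for more than half of the NDS in their measurements. This leaves two questions.

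> 1. *Does low Kronecker rank keep Muon away from sharp directions when the factors share no eigenbasis?*
> 2. *Where does this protection end, and can coupling between layers remove it?*

For the first question, we show that **outlier eigenvectors must have small nuclear norm**. The condition is that the Hessian is positive semidefinite, has few outliers of bounded size, and that these exceed the remaining spectrum by a ratio $\rho$ with $r<r_\star(\rho)$. Here $r_\star(\rho)\sim16\rho^2$ for large $\rho$. This recovers the NDS comparison at every horizon for updates of sufficiently high rank, under explicit conditions on the sharp component of the gradient.

For the second question, we use **quantum expanders** to build counterexamples whenever $r>r_\star(\rho)+1$. They have a single sharp eigenvalue, and both conclusions of Wang et al. are reversed under the same line-search protocol. A multi-layer version has isotropic within-layer blocks and one Kronecker product in each cross-layer block.

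> In this model, the ratio of outlier to bulk curvature needed to keep Muon out of the sharp eigenspace is $\sqrt r/4+1/2+O(r^{-1/2})$. For example, a ratio of $2$ suffices for $r\le33$ and fails for $r\ge35$.

## 2 Related Work

**Muon and curvature.** The closest work is Wang et al. (2026), whose two-group recursions we reuse in the counterexample. Shen et al. (2025) bound Muon's smoothness constant by $\operatorname{tr}\Lambda$ when the Hessian is dominated by $I\otimes\Lambda$. Davis and Drusvyatskiy (2025) obtain a one-step advantage from activations of low stable rank. These hypotheses directly restrict the shape of sharp directions. We derive such a restriction from the eigenvalues and the number of Kronecker terms. Gonon et al. (2026) show that better one-step progress can coexist with slower convergence, and Shulgin et al. (2026) also study polar updates with line search on quadratics. It is therefore known that Muon can lose to GD. Our examples locate the point at which its directional-sharpness mechanism can fail.

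**Area laws and low-rank eigenvectors.** Bounding entanglement by an approximate spectral projector of small Kronecker rank is an idea of Arad, Landau and Vazirani (2012), developed with Chebyshev polynomials of the Hamiltonian by Arad et al. (2013). Kressner and Uschmajew (2016) prove related singular-value decay for eigenvectors. For an $m$-dimensional target space, Abrahamsen (2020) bounds the entropy by $1.01\log m+O(\log R)$ when the rank $R$ and shrinking factor $\Delta$ satisfy $R\Delta\le1/2$. We use the same polynomial method with a weighted nuclear-norm inequality. For outliers of bounded size, it gives the optimal dependence on $m$, which is $\frac12\log m+O(1)$ in entropy terms, and a threshold matched by examples.

**Quantum expanders.** Hastings (2007) determined the optimal asymptotic gap of symmetric averages of unitary conjugations. Our upper bound is a relative of his Alon–Boppana bound, but it allows arbitrary Kronecker factors and controls a whole eigenspace. The main counterexample relies on the tensor-product theorem of Bordenave and Collins (2019).

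## 3 Preliminaries

A parameter is a tuple $Y=(Y_1,\dots,Y_L)$ of real matrices, possibly rectangular and of different sizes. We identify it with a block-diagonal matrix, so ranks and nuclear norms add over layers. We consider

$$\mathcal Q(Y)=-\langle G,Y\rangle+\tfrac12\langle Y,\mathcal H[Y]\rangle ,$$

where $\mathcal H$ is self-adjoint. When iterates are indexed by time, we start from $Y_0=0$ and write $G_t=G-\mathcal H[Y_t]$ and $Y_{t+1}=Y_t+\eta_tZ_t$.

**GD** takes $Z_t=G_t$ with the exact line-search step $\eta_t=\langle G_t,Z_t\rangle/\langle Z_t,\mathcal H[Z_t]\rangle$.

**Muon** sets the nonzero singular values of its momentum to one in every layer. We call any nonzero tuple whose nonzero singular values equal one a *Muon direction*. Its rank is $q=\|Z\|_F^2$. *Line-search Muon* normalizes $G_t$ itself and uses the exact line-search step, as in Wang et al.

**Notation.** We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the nuclear, Frobenius and operator norms. For linear maps between matrix spaces, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms induced by the Frobenius inner product. The NDS and its average are

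$$\mathcal S_F(Z)=\frac{\langle Z,\mathcal H[Z]\rangle}{\|Z\|_F^2},\qquad \bar{\mathcal S}_T=\frac1T\sum_{t=0}^{T-1}\mathcal S_F(Z_t).$$

When $\mathcal H$ is positive definite, $\Phi_t=\mathcal Q(Y_t)-\min\mathcal Q$.

The *Kronecker rank* of a map is the least $s$ for which it has the form $X\mapsto\sum_{j\le s}A_jXB_j$. For a map $\mathcal T$ on tuples, with blocks $\mathcal T_{\ell'\ell}$, its *Kronecker degree* is

$$\deg\mathcal T=\max_\ell\sum_{\ell'}\operatorname{krank}(\mathcal T_{\ell'\ell}).$$

For $L=1$ this is the Kronecker rank. Finally,

$$r_\star(\rho)=(\sqrt\rho+\sqrt{\rho-1})^4,\qquad \rho_\star(r)=\frac{(1+\sqrt r)^2}{4\sqrt r}$$

are mutually inverse increasing functions on $[1,\infty)$.

## 4 Main Results

Section 4.1 states the model, and Sections 4.2 and 4.3 treat the two sides of the threshold. Section 4.4 gives the resulting worst-case NDS, and Section 4.5 outlines the proofs.

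### 4.1 A Quadratic Model without Shared Eigenbases

**Assumption 1 (Low Kronecker degree).** The Hessian is positive semidefinite and $\mathcal H=c\,\mathrm{Id}+\mathcal K$, where $c\in\mathbb R$ and $\deg\mathcal K\le r$ for an integer $r\ge1$.

The identity term allows for weight decay and may be zero. The factors need not commute or be symmetric.

**Assumption 2 (Few outliers).** At most $m$ eigenvalues of $\mathcal H$, counted with multiplicity, exceed $w_{\rm L}>0$. None exceeds $\kappa w_{\rm L}$, where $\kappa\ge1$.

Fix $\rho>1$ and put $w_{\rm H}=\rho w_{\rm L}$. Let $\Pi$ project onto the *sharp eigenspace*, spanned by the eigenvectors with eigenvalue at least $w_{\rm H}$. We say that $\mathcal H$ has *one outlier level* if every eigenvalue above $w_{\rm L}$ equals $w_{\rm H}$, in which case we take $\kappa=\rho$.

Wang et al. count only paired rank-one modes, which are undefined without shared eigenbases. We count all eigenvalues, so neither set of hypotheses contains the other.

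### 4.2 Few Kronecker Terms Keep Muon out of the Sharp Eigenspace

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $r<r_\star(\rho)$. There is a constant $C=C(r,\rho,\kappa)$ with the following properties.

- **Small nuclear norm.** Every $V$ in the sharp eigenspace satisfies $\|V\|_*^2\le C\sqrt{Lm}\,\|V\|_F^2$.
- **Small sharp share.** Every Muon direction $Z$ of rank $q$ satisfies
$$\frac{\|\Pi Z\|_F^2}{\|Z\|_F^2}\le\frac{C\sqrt{Lm}}q .$$

If there is one outlier level and $\rho\ge\sqrt{r+1}+\frac12$, one may take $C=4(r+1)$.

The theorem does not involve the trajectory, so it covers momentum and stochastic gradients. Its proof also covers inexact orthogonalization, with $q$ replaced by $\|Z\|_F^2/\|Z\|_{\rm op}^2$.

The order $\sqrt{Lm}/q$ cannot be improved. Take uncoupled square layers with $\mathcal H_{\ell\ell}[X]=w_{\rm L}X+(w_{\rm H}-w_{\rm L})PXP$, where $P$ is an orthogonal projection of rank $j$. Then $r=1$ and $m=Lj^2$, and the identity direction has sharp share $Lj/q=\sqrt{Lm}/q$.

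**Corollary 2.** In Theorem 1, suppose that there is one outlier level and that $p=\|\Pi G\|_F^2/\|G\|_F^2\in(0,1)$. Consider any sequence of Muon directions of rank at least $q$, and put $\alpha=C\sqrt{Lm}/q$. Then $\bar{\mathcal S}_T^{\sf Muon}<\bar{\mathcal S}_T^{\sf GD}$ for every $T\ge1$ under either of the following conditions.

- **Two-level gradient.** $G$ lies in the sum of the $w_{\rm H}$- and $w_{\rm L}$-eigenspaces, and $\alpha<\min\{p,1/2\}$.
- **General gradient.** $\alpha+1/(\rho-1)<\min\{p,\sqrt{p(1-p)}\}$.

The first inequality is the one behind the NDS comparison of Wang et al., with $\alpha$ replacing their fraction of sharp modes. The second condition places no restriction on the non-sharp part of the gradient.

### 4.3 Above the Threshold, Both Advantages Can Reverse

**Theorem 3.** Fix $\rho>1$, an integer $r>r_\star(\rho)+1$, a share $p\in(0,1)$, an integer $b\ge1$, and $L\in\{1,r+1\}$. For every sufficiently large odd $N$, there is a problem with $L$ layers of size $d\times d$, where $d=N+b$, with the following properties.

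- **Structure.** $\mathcal H$ is positive definite and has symmetric Kronecker factors. It satisfies Assumptions 1 and 2 with $m=1$ and one outlier level. The gradient lies in the sum of the $w_{\rm H}$- and $w_{\rm L}$-eigenspaces and has sharp share $p$.
- **Larger NDS of Muon.** Every direction of line-search Muon has full rank and sharp share $1-b/d$. For every $T\ge1$,
$$\bar{\mathcal S}_T^{\sf Muon}=w_{\rm H}-\frac bd(w_{\rm H}-w_{\rm L})>\bar{\mathcal S}_T^{\sf GD}.$$
- **Larger loss of Muon.** For every $T\ge1$, line-search Muon satisfies $\Phi_T^{\sf Muon}>\Phi_T^{\sf GD}$, and
$$\Phi_T^{\sf Muon}\ge\frac{1-p}2\Big(1-\frac{2b}{\rho N+b}\Big)^{2T}\Phi_0,\qquad \Phi_T^{\sf GD}\le\Big(\frac{\rho-1}{\rho+1}\Big)^{2T}\Phi_0 .$$

When $L=r+1$, every within-layer block equals $(w_{\rm L}/2)\mathrm{Id}$ and every cross-layer block is a single Kronecker product.

Theorems 1 and 3 leave only the range $r_\star(\rho)\le r\le r_\star(\rho)+1$ undecided. If the identity is counted as a Kronecker term, as in Wang et al., this range has length two.

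The example can satisfy all the numerical conditions of their theorem. Take $L=1$, $r=35$, $b=2$, $p=1/2$ and $2<\rho<\rho_\star(34)$. The gradient is then a combination of three orthonormal eigenmatrices, one of which is sharp. Its coefficient ratio is $\sigma_{\rm H}/\sigma_{\rm L}=\sqrt2$, so their condition reads $\rho+1>3>1+\sqrt2$ and holds. Their theorem does not apply because the factors do not commute, and the sharp mode has rank $d-2$.

In the multi-layer example, the within-layer NDS equals $w_{\rm L}/2$ for every update. An analysis confined to within-layer blocks therefore sees no difference in NDS between the optimizers.

### 4.4 The Worst-Case NDS Is About $\sqrt r/4$ Times the Bulk Curvature

The next statement needs no gap between the outliers and the bulk.

**Corollary 4.** Fix $r$ and $\kappa$. Along any sequence of Hessians satisfying Assumptions 1 and 2, and Muon directions of rank $q$ with $Lm/q^2\to0$,

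$$\limsup\ \mathcal S_F(Z)/w_{\rm L}\le\rho_\star(r).$$

If $r\ge3$ and $\kappa\ge\rho_\star(r-1)$, the right-hand side cannot be replaced by a number below $\rho_\star(r-1)$.

Both constants equal $\sqrt r/4+1/2+O(r^{-1/2})$. The leading term is also attained by least-squares losses with positive semidefinite factors.

**Proposition 5.** Let $r=n^2$ for an integer $n\ge3$, and let $1<\rho<n^2/(4(n-1))$. For $d\to\infty$ through multiples of $n$, there are orthogonal projections $P_1,\dots,P_r$ on $\mathbb R^d$ with the following property. The Hessian of $\frac12\sum_k\|P_k(Y-Y^\star)P_k\|_F^2$ satisfies Assumptions 1 and 2 with $\kappa=\rho$ and $m=o(d^2)$, and $\mathcal S_F(I_d)=\rho w_{\rm L}$.

Corollary 4 tolerates errors in operator norm. Suppose that $\mathcal H\succeq0$ satisfies Assumption 2 and lies within $\varepsilon$ of a self-adjoint $\mathcal H'$ of degree at most $r$, where $\varepsilon/w_{\rm L}$ is fixed. Then $\mathcal H'+\varepsilon\,\mathrm{Id}\succeq\mathcal H$ has at most $m$ eigenvalues above $w_{\rm L}+2\varepsilon$. The NDS is therefore at most $(\rho_\star(r)+o(1))(w_{\rm L}+2\varepsilon)$.

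A small relative Frobenius error, which is the diagnostic used by Wang et al., does not suffice. Take $\mathcal H[X]=w_{\rm L}X+(w_{\rm H}-w_{\rm L})(\operatorname{tr}X)I_d/d$. One Kronecker term explains a fraction $1-O(\rho^2/d^2)$ of its energy, yet $\mathcal S_F(I_d)=w_{\rm H}$.

### 4.5 Proof Sketch

**Upper bound.** A polynomial of degree $k$ in $\mathcal H$ has Kronecker degree at most about $r^k$. We show that such a map increases nuclear norms by at most about $r^{k/2}$, apart from an outlier term that does not depend on the matrix dimensions. A Chebyshev polynomial stays bounded on the bulk and expands the sharp eigenspace by about $r_\star(\rho)^{k/2}$. When $r<r_\star(\rho)$, the two facts force sharp eigenvectors to have small nuclear norm.

**Counterexample.** For symmetric orthogonal matrices $S_1,\dots,S_r$, the map $X\mapsto\sum_eS_eXS_e$ has the identity as an eigenvector with eigenvalue $r$. For suitable $S_e$, all other eigenvalues have modulus at most $2\sqrt{r-1}+o(1)$. We shift this map to make it positive definite and attach a small block of low curvature. Spectral normalization weights the two blocks by their ranks, so almost the entire update is sharp.

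Complete proofs are in Appendices A and B.

## 5 Conclusion

On convex quadratics with few bounded outliers, low Kronecker degree keeps high-rank Muon updates out of the sharp eigenspace when $r<r_\star(\rho)$. Beyond $r_\star(\rho)+1$, one sharp eigenvalue can reverse both the NDS and the loss comparisons with GD.

Three limitations remain. We do not settle the intervening values of $r$. Below the threshold, we recover the NDS comparison but not the loss comparison at every horizon. Finally, our counterexamples use chosen gradients, and we do not claim that they describe typical training runs.

## References

- N. Abrahamsen (2020). Sharp implications of AGSPs for degenerate ground spaces. arXiv:2003.08406.
- H. Akaike (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11.
- I. Arad, A. Kitaev, Z. Landau, U. Vazirani (2013). An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162.
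- I. Arad, Z. Landau, U. Vazirani (2012). Improved one-dimensional area law for frustration-free systems. *Phys. Rev. B* 85.
- C. Bordenave, B. Collins (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190. arXiv:1801.00876.
- K. Chen, L.-A. Wu (2003). A matrix realignment method for recognizing entanglement. *Quantum Inf. Comput.* 3.
- B. Collins, P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264.
- D. Davis, D. Drusvyatskiy (2025). When do spectral gradient updates help in deep learning? arXiv preprint.
- A. Gonon, A.-A. Muşat, N. Boumal (2026). Insights on Muon from simple quadratics. arXiv:2602.11948.
- M. B. Hastings (2007). Random unitaries give quantum expanders. *Phys. Rev. A* 76.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
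- H. Kesten (1959). Symmetric random walks on groups. *Trans. Amer. Math. Soc.* 92.
- D. Kressner, A. Uschmajew (2016). On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. *Linear Algebra Appl.* 493.
- J. Nocedal, S. Wright (2006). *Numerical Optimization*, 2nd ed. Springer.
- W. Shen, R. Huang, M. Huang, C. Shen, J. Zhang (2025). On the convergence analysis of Muon. arXiv:2505.23737.
- E. Shulgin, S. Laing, A. Orvieto, P. Richtárik (2026). A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton-Schulz. arXiv:2610.30280.
- C. Van Loan, N. Pitsianis (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*.
- S. Wang, F. Zhang, J. Li, D. Bergemann, Z. Yang (2026). Why Muon outperforms Adam: A curvature perspective. arXiv:2606.04662.

## A Proofs of the Main Results

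### A.1 Proof of Theorem 1

The proof rests on the following inequality, which is proved in Appendix B.1.

**Lemma 6 (Nuclear-norm growth).** Let $\mathcal T=\mathcal T_0+\mathcal T_1$, where $\deg\mathcal T\le R$, $\|\mathcal T_0\|\le1$, $\operatorname{rank}\mathcal T_1\le m$ and $\|\mathcal T_1\|\le M$. Then every tuple $X$ satisfies

$$\|\mathcal T[X]\|_*\le\sqrt R\,\big(\|X\|_*+M(Lm)^{1/4}\|X\|_F\big).$$

The summands $\mathcal T_0$ and $\mathcal T_1$ need not have small Kronecker degree.

**Step 1: Polynomial filter.** Let $\chi_k$ be the Chebyshev polynomial of the first kind, and set

$$\mathcal T=\chi_k(2\mathcal H/w_{\rm L}-\mathrm{Id}),\qquad R=\sum_{j=0}^kr^j,\qquad \tau=\chi_k(2\rho-1),\qquad M=\chi_k(2\kappa-1).$$

Kronecker degree is subadditive and $\deg\mathrm{Id}=1$. It is also submultiplicative, because

$$\operatorname{krank}\big((\mathcal A\mathcal B)_{\ell''\ell}\big)\le\sum_{\ell'}\operatorname{krank}(\mathcal A_{\ell''\ell'})\operatorname{krank}(\mathcal B_{\ell'\ell}).$$

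Since $\mathcal T$ is a polynomial of degree $k$ in $\mathcal K$, we obtain $\deg\mathcal T\le R$.

Split $\mathcal T=\mathcal T_0+\mathcal T_1$ according to whether the eigenvalue of $\mathcal H$ is at most $w_{\rm L}$ or larger. We have $|\chi_k|\le1$ on $[-1,1]$, and $\chi_k$ increases on $[1,\infty)$. Hence Lemma 6 applies, and every eigenvalue of $\mathcal T$ on the sharp eigenspace is at least $\tau$.

Put $\gamma=\sqrt{r_\star(\rho)}$, so that $2\rho-1=(\gamma+\gamma^{-1})/2$. Then $\tau\ge\gamma^k/2$, whereas $\sqrt R\le\sqrt{k+1}\,r^{k/2}$. Since $\gamma>\sqrt r$, we can fix $k=k(r,\rho)\ge1$ with $\tau>\sqrt R$.

**Step 2: Extremal sharp matrix.** We may assume that $\Pi\ne0$. Let $V$ maximize the nuclear norm on the Frobenius unit sphere of the sharp eigenspace, and put $\nu=\|V\|_*$. By Step 1, $V=\mathcal T[X]$ for some $X$ in that space with $\|X\|_F\le1/\tau$. Maximality gives $\|X\|_*\le\nu/\tau$. Lemma 6 now yields

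$$\nu\le\frac{\sqrt R}\tau\big(\nu+M(Lm)^{1/4}\big).$$

Therefore

$$\nu^2\le C\sqrt{Lm},\qquad C=\frac{RM^2}{(\tau-\sqrt R)^2}.$$

If $\kappa=\rho\ge\sqrt{r+1}+\frac12$, choose $k=1$. Then $R=r+1$ and $M=\tau\ge2\sqrt R$, so $C\le4(r+1)$.

**Step 3: Duality.** For any $Z$,

$$\|\Pi Z\|_F^2=\langle Z,\Pi Z\rangle\le\|Z\|_{\rm op}\|\Pi Z\|_*\le\nu\,\|Z\|_{\rm op}\|\Pi Z\|_F .$$

Thus $\|\Pi Z\|_F^2\le\nu^2\|Z\|_{\rm op}^2$. A Muon direction has $\|Z\|_{\rm op}=1$ and $\|Z\|_F^2=q$, which gives the second claim. ∎

### A.2 Proof of Corollary 2

We use the following bounds for GD, proved in Appendix B.2.

**Lemma 7 (Average NDS of GD).** Suppose that $\mathcal H\succeq0$ has one outlier level and that $G$ has sharp share $p\in(0,1)$. For every $T\ge1$,

$$\bar{\mathcal S}_T^{\sf GD}\ge(w_{\rm H}-w_{\rm L})\min\{p,\sqrt{p(1-p)}\}.$$

If $G$ lies in the sum of the $w_{\rm H}$- and $w_{\rm L}$-eigenspaces, then $\bar{\mathcal S}_T^{\sf GD}=w_{\rm L}+(w_{\rm H}-w_{\rm L})\bar p_T$, where $\bar p_T$ lies between $p$ and $1/2$.

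With one outlier level, $\mathcal H\preceq w_{\rm L}\mathrm{Id}+(w_{\rm H}-w_{\rm L})\Pi$. Theorem 1 therefore gives

$$\bar{\mathcal S}_T^{\sf Muon}\le w_{\rm L}+(w_{\rm H}-w_{\rm L})\alpha=(w_{\rm H}-w_{\rm L})\Big(\alpha+\frac1{\rho-1}\Big).$$

Both claims follow from Lemma 7. ∎

### A.3 Proof of Theorem 3

We construct the Hessian, compute its spectrum, solve Muon's recursion, and compare it with GD.

**Step 1: Construction.** The hypothesis implies $r\ge3$ and $1<\rho<\rho_\star(r-1)$. Since $2\rho_\star(r-1)-1=r/(2\sqrt{r-1})$, the number $\theta=r/(2\rho-1)$ satisfies

$$2\sqrt{r-1}<\theta<r .$$

Define a graph on the layers as follows. If $L=1$, it consists of $r$ loops, and we put $J_e=(1)$ for each loop. If $L=r+1$, it is the complete graph, and $J_e\in\mathbb R^{L\times L}$ is the adjacency matrix of the single edge $e$. In both cases, $J=\sum_eJ_e$ has the simple eigenvalue $r$ on constant vectors, and any other eigenvalue equals $-1$.

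**Lemma 8 (Expanding involutions).** For every sufficiently large odd $N$, there are symmetric orthogonal matrices $S_e\in\mathbb R^{N\times N}$ for which both of the following operators have norm less than $\theta$:

- $\sum_eJ_e\otimes S_e$ on $\mathbb R^L\otimes\mathbb R^N$;
- $\sum_eJ_e\otimes(X\mapsto S_eXS_e)$ on tuples of traceless matrices.

The proof is in Appendix B.3. Put $\beta=\sqrt{\theta/r}<1$ and define

$$A_e=S_e\oplus\beta I_b,\qquad \mathcal K=\sum_eJ_e\otimes(X\mapsto A_eXA_e),\qquad \mathcal H=\theta\,\mathrm{Id}+\mathcal K .$$

The factors are symmetric and $\deg\mathcal K\le r$. For $L=r+1$, the diagonal blocks of $\mathcal K$ vanish and each other block is one Kronecker product.

**Step 2: Spectrum.** Partition every layer according to $d=N+b$. The parameter space is the orthogonal sum of four subspaces invariant under $\mathcal K$.

| Subspace | Eigenvalues of $\mathcal K$ |
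|---|---|
| Upper-left blocks that are multiples of $I_N$ | Those of $J$: $r$ once, otherwise $-1$ |
| Traceless upper-left blocks | In $(-\theta,\theta)$, by Lemma 8 |
| Off-diagonal blocks | In $(-\beta\theta,\beta\theta)$, by Lemma 8 applied to each column or row |
| Lower-right blocks | Those of $\beta^2J$: $\theta$ or $-\theta/r$ |

Hence $\mathcal H$ is positive definite. Its top eigenvalue $w_{\rm H}=r+\theta$ is simple, and all others are at most $w_{\rm L}=2\theta$. The choice of $\theta$ gives $w_{\rm H}/w_{\rm L}=\rho$.

Let $V$ equal $(I_N\oplus0)/\sqrt{LN}$ in every layer, and let $W$ equal $(0\oplus I_b)/\sqrt{Lb}$ in every layer. These are unit eigenvectors with eigenvalues $w_{\rm H}$ and $w_{\rm L}$. Taking $G=\sqrt p\,V+\sqrt{1-p}\,W$ proves the structural claims.

**Step 3: Muon's recursion.** Let $Y^\star$ be the minimizer. At $t=0$, every layer of $Y^\star-Y_t$ has the form $x_tI_N\oplus y_tI_b$, with

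$$x_0=\frac1{w_{\rm H}}\sqrt{\frac p{LN}},\qquad y_0=\frac1{w_{\rm L}}\sqrt{\frac{1-p}{Lb}} .$$

Put $\delta=b/(\rho N+b)$ and $c_N=(1-\delta)^2(1-x_0/y_0)^2$. Both $\delta$ and $x_0/y_0$ tend to zero as $N\to\infty$. We take $N$ so large that

$$x_0<y_0,\qquad 1-2\delta\ge\frac{\rho-1}{\rho+1},\qquad c_N\ge\max\Big\{\frac12,\,1-\frac1\rho\Big\},\qquad \frac Nd>\max\Big\{p,\frac12\Big\}.\tag{1}$$

Suppose that the error has this form at time $t$ and $x_ty_t\ne0$. Every layer of the residual equals $w_{\rm H}x_tI_N\oplus w_{\rm L}y_tI_b$. Muon's direction is therefore $\operatorname{sgn}(x_t)I_N\oplus\operatorname{sgn}(y_t)I_b$, which preserves the form of the error. Its step size is

$$\eta_t=\frac{Nw_{\rm H}|x_t|+bw_{\rm L}|y_t|}{Nw_{\rm H}+bw_{\rm L}}=(1-\delta)|x_t|+\delta|y_t| .$$

With $\Delta_t=\big||y_t|-|x_t|\big|$, we obtain

$$|x_{t+1}|=\delta\Delta_t,\qquad |y_{t+1}|=(1-\delta)\Delta_t,\qquad \Delta_{t+1}=(1-2\delta)\Delta_t .$$

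Since $\Delta_0>0$, neither coefficient ever vanishes. This is the two-group recursion of Wang et al., with one sharp eigenvector playing the role of $LN$ sharp modes.

**Step 4: Comparison.** Every Muon direction equals $\pm\sqrt{LN}\,V\pm\sqrt{Lb}\,W$. It has full rank, sharp share $N/d$, and NDS $w_{\rm L}+(w_{\rm H}-w_{\rm L})N/d$. Lemma 7 and (1) give the NDS comparison.

Keeping only the loss along $W$, we have for $T\ge1$

$$\Phi_T^{\sf Muon}\ge\tfrac12Lb\,w_{\rm L}y_T^2=c_N\,\frac{1-p}{2w_{\rm L}}\,(1-2\delta)^{2(T-1)}.\tag{2}$$

The initial gap is $\Phi_0=p/(2w_{\rm H})+(1-p)/(2w_{\rm L})\le1/(2w_{\rm L})$. Together with $c_N\ge1/2$, this proves the stated lower bound.

GD remains in the plane spanned by $V$ and $W$, where the condition number is $\rho$. Each step therefore multiplies its gap by at most $((\rho-1)/(\rho+1))^2$ (Nocedal and Wright, 2006, Theorem 3.3). Since $\|G\|_F=1$, its first step reduces the loss by $1/(2\mathcal S_F(G))>1/(2w_{\rm H})$. Consequently,

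$$\Phi_T^{\sf GD}<\Big(1-\frac1\rho\Big)\frac{1-p}{2w_{\rm L}}\Big(\frac{\rho-1}{\rho+1}\Big)^{2(T-1)}.$$

By (1), the right-hand side is at most that of (2). ∎

### A.4 Proof of Corollary 4

For any $\rho>\rho_\star(r)$, we have $\mathcal H\preceq\rho w_{\rm L}\mathrm{Id}+\kappa w_{\rm L}\Pi$. Theorem 1 gives

$$\mathcal S_F(Z)/w_{\rm L}\le\rho+\kappa C\sqrt{Lm}/q .$$

Take the upper limit and then let $\rho\downarrow\rho_\star(r)$.

Conversely, for every $\rho\in(1,\rho_\star(r-1))$, Theorem 3 provides examples with $L=m=1$, $q\to\infty$ and $\mathcal S_F(Z)/w_{\rm L}\to\rho$. ∎

## B Proofs of Supporting Propositions and Lemmas

### B.1 Proof of Lemma 6

*Part 1: The image of the identity.* Let $\mathcal A$ be a map of Kronecker rank $s$ from $\mathbb R^{n\times n}$ to a matrix space. We use the rearrangement of Van Loan and Pitsianis (1993), known in quantum information as realignment (Chen and Wu, 2003). Write

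$$\mathcal A[X]_{uv}=\sum_{i,j}a_{(u,i),(j,v)}X_{ij}.$$

The matrix $a$ has rank $s$ and Frobenius norm $\|\mathcal A\|_{\rm HS}$. Its singular value decomposition gives

$$\mathcal A[X]=\sum_{j\le s}\xi_jA_jXB_j,\qquad \|A_j\|_F=\|B_j\|_F=1,\qquad \sum_j\xi_j^2=\|\mathcal A\|_{\rm HS}^2 .$$

Since $\|A_jB_j\|_*\le\|A_j\|_F\|B_j\|_F=1$, we obtain

$$\|\mathcal A[I_n]\|_*\le\sum_j\xi_j\le\sqrt s\,\|\mathcal A\|_{\rm HS}.\tag{3}$$

*Part 2: Weighting by singular values.* For a nonzero layer with compact decomposition $X_\ell=U\Sigma V^\top$, define

$$\mathcal D_\ell[B]=U\Sigma^{1/2}B\,\Sigma^{1/2}V^\top,$$

regarded as a tuple supported on layer $\ell$. Then $\mathcal D_\ell[I]=X_\ell$. The singular values of $\mathcal D_\ell$ are $\sqrt{\sigma_i\sigma_j}$, where $\sigma_i$ are those of $X_\ell$. Hence

$$\|\mathcal D_\ell\|_{\rm HS}=\|X_\ell\|_*,\qquad \|\mathcal D_\ell\mathcal D_\ell^*\|_{\rm HS}=\|X_\ell\|_F^2 .$$

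Composition with $\mathcal D_\ell$ does not increase Kronecker rank. Apply (3) to each output layer of $\mathcal T\mathcal D_\ell$, and use Cauchy–Schwarz over these layers. This gives

$$\|\mathcal T[X_\ell]\|_*\le\sqrt R\,\|\mathcal T\mathcal D_\ell\|_{\rm HS}\le\sqrt R\,\big(\|X_\ell\|_*+\|\mathcal T_1\mathcal D_\ell\|_{\rm HS}\big).\tag{4}$$

*Part 3: The outlier term.* Let $\mathcal F=\mathcal T_1^*\mathcal T_1$. Then

$$\|\mathcal T_1\mathcal D_\ell\|_{\rm HS}^2=\operatorname{tr}(\mathcal F_{\ell\ell}\mathcal D_\ell\mathcal D_\ell^*)\le\|\mathcal F_{\ell\ell}\|_{\rm HS}\,\|X_\ell\|_F^2 .$$

Moreover, $\sum_\ell\|\mathcal F_{\ell\ell}\|_{\rm HS}\le\sqrt L\,\|\mathcal F\|_{\rm HS}\le M^2\sqrt{Lm}$. Cauchy–Schwarz now gives

$$\sum_\ell\|\mathcal T_1\mathcal D_\ell\|_{\rm HS}\le M(Lm)^{1/4}\|X\|_F .$$

Summing (4) over the nonzero layers proves the lemma. ∎

### B.2 Proof of Lemma 7

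We use the monotonicity of the spectral variance, due to Akaike (1959), and include its short proof. Put

$$z_t=G_t/\|G_t\|_F,\qquad a_t=\mathcal S_F(z_t),\qquad v_t=\|\mathcal H[z_t]-a_tz_t\|_F .$$

The spectral distribution of $z_0$ has mean $a_0$ and variance $v_0^2$. It places mass $p$ at $w_{\rm H}$ and the rest in $[0,w_{\rm L}]$. Thus

$$a_0\ge p\,w_{\rm H},\qquad v_0\ge\sqrt{p(1-p)}\,(w_{\rm H}-w_{\rm L})>0 .$$

If $v_t>0$, then $a_t>0$, and exact line search gives $z_{t+1}=-(\mathcal H[z_t]-a_tz_t)/v_t$. It follows that $z_{t+1}\perp z_t$ and $\langle z_{t+1},\mathcal H[z_t]\rangle=-v_t$. Therefore

$$v_{t+1}\ge|\langle z_t,\mathcal H[z_{t+1}]-a_{t+1}z_{t+1}\rangle|=v_t .$$

Positive semidefiniteness gives $a_ta_{t+1}\ge v_t^2$, so $a_t+a_{t+1}\ge2v_0$. Pair consecutive terms, leaving out $a_0$ when $T$ is odd. This yields $\bar{\mathcal S}_T^{\sf GD}\ge\min\{a_0,v_0\}$ and proves the first claim.

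For a two-level gradient, the residuals remain in the plane spanned by $\Pi G$ and $G-\Pi G$. Consecutive residuals are orthogonal, so their sharp shares alternate between $p$ and $1-p$, as in Wang et al. The average of the first $T$ shares lies between $p$ and $1/2$. ∎

### B.3 Proof of Lemma 8

We use the following case of Theorem 4 of Bordenave and Collins (2019).

> Let $J_e$ be finitely many fixed Hermitian $L\times L$ matrices. For even $n$, let $P_e$ be the permutation matrices of independent uniform perfect matchings of $n$ points. Restrict $\sum_eJ_e\otimes(X\mapsto P_eXP_e)$ to $\mathbb C^L\otimes\{I_n,\mathbf 1\mathbf 1^\top\}^\perp$. As $n\to\infty$, its spectrum converges in probability, in Hausdorff distance, to that of $\sum_eJ_e\otimes\lambda(u_e)$. Here $\lambda$ is the left regular representation of the free product $\Gamma$ of the groups $\langle u_e\rangle\cong\mathbb Z_2$.

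For our $J_e$, the limit is the adjacency operator of a graph on $\{1,\dots,L\}\times\Gamma$. An edge or loop $e$ from $\ell$ to $\ell'$ joins $(\ell,x)$ to $(\ell',u_ex)$. Each vertex meets $r$ edges with distinct labels. A cycle would give a nonempty reduced word equal to the identity, so every component is an $r$-regular tree. Such a tree has adjacency norm $2\sqrt{r-1}$ (Kesten, 1959). For every large even $n=N+1$, we can therefore choose matchings for which the restricted operator has norm less than $\theta$.

Let $S_e$ be the restriction of $P_e$ to $\mathbf 1^\perp$, written in an orthonormal basis. It is symmetric and orthogonal. Traceless matrices on $\mathbf 1^\perp$, extended by zero, are orthogonal to $I_n$ and $\mathbf 1\mathbf 1^\top$. This proves the second bound.

For $x\in\mathbf 1^\perp$, the matrix $x\mathbf 1^\top/\sqrt n$ is also orthogonal to both, and $P_ex\mathbf 1^\top P_e=(P_ex)\mathbf 1^\top$. This isometric embedding proves the first bound. ∎

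### B.4 Proof of Proposition 5

Let $E_1,\dots,E_n$ be coordinate projections of rank $d/n$ that sum to $I_d$. For independent Haar orthogonal matrices $O_1,\dots,O_n$, put $P_{ij}=O_iE_jO_i^\top$. The Hessian is

$$\mathcal H[X]=\sum_{i,j}P_{ij}XP_{ij}.$$

For each $i$, the sum over $j$ is an orthogonal projection on matrix space that fixes $I_d$. Hence $0\preceq\mathcal H\preceq n\,\mathrm{Id}$ and $\mathcal H[I_d]=nI_d$. Set $w_{\rm L}=n/\rho$, which exceeds $4(n-1)/n$. It remains to show that only $o(d^2)$ eigenvalues exceed $w_{\rm L}$.

Let $\omega$ be a primitive $n$-th root of unity and $U_i=\sum_j\omega^jP_{ij}$. Then

$$\mathcal H[X]=\frac1n\sum_{i=1}^n\sum_{k=0}^{n-1}U_i^kXU_i^{-k}.$$

Let $\Gamma$ now be the free product of $n$ groups $\langle u_i\rangle\cong\mathbb Z_n$. Define a unitary representation by $\pi(u_i)=U_i$, and put $h=\frac1n\sum_{i,k}u_i^k$ in the group algebra.

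Independent Haar orthogonal conjugates of fixed-proportion coordinate projections are asymptotically free in probability (Collins and Śniady, 2006). Since $\operatorname{tr}U_i^k=0$ for $0<k<n$, this means that $d^{-1}\operatorname{tr}\pi(x)\to0$ in probability for every $x\ne1$. Conjugation by a unitary $U$ has trace $|\operatorname{tr}U|^2$. Writing $h^t(x)$ for the coefficient of $x$ in $h^t$, we obtain for every fixed $t$

$$d^{-2}\operatorname{tr}\mathcal H^t=\sum_{x\in\Gamma}h^t(x)\,|d^{-1}\operatorname{tr}\pi(x)|^2\ \longrightarrow\ h^t(1).$$

All spectra lie in $[0,n]$. The empirical eigenvalue distribution of $\mathcal H$ therefore converges in probability to a spectral measure of $\lambda(h)$, where $\lambda$ is the left regular representation.

Let $B$ be the incidence operator between the elements of $\Gamma$ and the cosets $\langle u_i\rangle x$. Then $\lambda(h)=B^*B/n$. Every element lies in $n$ cosets, and every coset contains $n$ elements. The normal form for free products excludes cycles, so the incidence graph is the $n$-regular tree. Thus $\|B\|=2\sqrt{n-1}$ and

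$$\|\lambda(h)\|=4(n-1)/n<w_{\rm L}.$$

The fraction of eigenvalues above $w_{\rm L}$ tends to zero in probability. Choosing a suitable realization for each $d$ completes the proof. ∎
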